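\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\K{\mathbf{K}}
\def\E{\mathbb{E}}
\def\TV{\mathrm{TV}}
\def\dist{\mathrm{dist}}
\def\cost{\mathrm{cost}}
\def\rg{r_{\mathrm{grid}}}
\def\rf{r_{\mathrm{free}}}
\def\dx{\mathbf{x}}
\newcommand{\spara}[1]{\paragraph{#1}}

\title{The Price of a Regular Grid in\\ Learning Continuous-Time Markov Chain Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of continuous-time Markov chains (CTMCs) are commonly learned from trails observed at equally spaced times. Spaeh and Tsourakakis measure the difficulty of this task by the condition number $\kappa$, the ratio of the fastest to the slowest exit rate. They show that $O(\kappa^4)$ trails suffice if every trail is labeled with its chain and the states are evenly covered. We ask what happens without the labels.

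We consider mixtures of $L\ge2$ separated, uniformly connected chains on $n\ge5$ states, with starting probabilities bounded below. We fix a small target error and a number $m\ge 2Ln$ of observations per trail, and let $\kappa$ grow. On a regular grid with the best possible spacing, the number of trails needed lies between $\Omega(\kappa^{(n-4)g})$ and $O(\kappa^{(n+4)g})$, where $g=\max\{2L-2,4L-8\}$. With freely chosen observation times, it is $\Theta(\kappa^{\max\{2L-1,\,4L-6\}})$. The lower bounds hold against adaptive learners, and a fixed schedule that alternates between two gaps attains the second rate. Equal spacing thus multiplies the exponent of $\kappa$ by a factor of order $n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Continuous-time Markov chains (CTMCs) describe systems that jump between states at irregular moments, such as a patient moving through the stages of a disease or a listener moving between songs. When a population contains several types of behavior, the natural model is a mixture of CTMCs. Such systems are rarely watched without interruption. One usually pays for a few observations of each individual, and the type of the individual is not recorded.

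Formally, a mixture $\K$ consists of rate matrices $K^1,\dots,K^L$ on the states $[n]$ and starting probabilities $s^\ell_y$ that sum to one. A trail selects chain $\ell$ and initial state $y$ with probability $s^\ell_y$, and then evolves according to $K^\ell$. We call $\ell$ the label of the trail. The task is to recover the rate matrices from $r$ independent trails, each observed $m$ times.

Spaeh and Tsourakakis~\cite{ST24} study this task for observations at times $0,\tau,2\tau,\dots$. They point out that fast states call for a small $\tau$ and slow states for a large one, and they quantify the conflict by the ratio $\kappa$ of the largest to the smallest exit rate. For fixed $n$, $L$, $m$ and accuracy, their Corollary~1 recovers the mixture from $O(\kappa^4)$ trails. It assumes that the labels are known and that the observations are spread evenly over chains and states. For unlabeled trails, their guarantees need either algebraic conditions on the discretized mixture or trails longer than the mixing time. In between, they use expectation maximization as a heuristic.

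Can a better algorithm, or a better choice of $\tau$, extend a bound such as $\kappa^4$ to short unlabeled trails? We show that it cannot, and we determine what is possible instead. Our results concern the class of mixtures in Definition~\ref{def:class}, with $n\ge5$, $L\ge2$ and a small target error. Write
\[
 f(L)=\max\{2L-1,\,4L-6\},\qquad g(L)=\max\{2L-2,\,4L-8\}.
\]
Our contributions are as follows.
\begin{enumerate}
\item We construct two mixtures that are hard to distinguish at every spacing. For all $m\le\kappa$, a learner that uses regular grids needs at least $(\kappa/m)^{(n-4)(2L-2)}$ trails, even if it picks a new spacing for each trail.
\item We determine the exponent of $\kappa$ on regular grids to leading order in $n$, for every $L$. For fixed $m\ge2Ln$, it lies between $(n-4)g(L)$ and $(n+4)g(L)$.
\item We determine the exponent exactly when the observation times are free. For fixed $m\ge4L-2$ it equals $f(L)$, independently of $n$. A schedule with one short and one long gap attains it, and adaptivity gains at most a constant factor.
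\end{enumerate}
For example, two chains on ten states need $\Omega(\kappa^{12})$ trails on a grid and $\Theta(\kappa^3)$ trails with two gaps. All bounds are statistical. We count observations and not elapsed time, and we do not claim that our estimator is computationally efficient. The proofs are in the appendix.

\subsection{Definitions and Notation}

For a rate matrix $K$, let $q_y=-K_{yy}$ be the exit rate of state $y$. We use the error measure of~\cite{ST24}. Let $\TV(K_y,K'_y)$ be the total variation distance between the laws of the pair (next state, holding time) from $y$ under $K$ and $K'$. Then
\[
 \dist(K,K')=\frac1n\sum_y\TV(K_y,K'_y),\qquad
 \textrm{recovery-error}(\K,\K')=\frac1L\min_{\sigma\in S_L}\sum_{\ell}\dist\big(K^\ell,K'^{\sigma(\ell)}\big).
\]
Both satisfy the triangle inequality. Given $\alpha>0$, a step $(y,z)$ with $y\ne z$ is \emph{strong} for $K$ if $K_{yz}\ge\alpha q_y$. A \emph{strong path} consists of strong steps and repeats no state. It may have no steps.

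\begin{definition}[Admissible mixture]
\label{def:class}
A mixture of $L$ chains on $n$ states is admissible, with parameters $\kappa\ge1$ and $\alpha$, if
\begin{enumerate}
\item[(a)] all exit rates lie in $[1/\kappa,1]$;
\item[(b)] all starting probabilities $s^\ell_y$ are at least $\alpha$;
\item[(c)] each chain has a strong path from every state to every other state;
\item[(d)] $\dist(K^\ell,K^{\ell'})\ge\alpha$ for $\ell\ne\ell'$.
\end{enumerate}
\end{definition}

Condition (a) fixes the unit of time and bounds the condition number by $\kappa$. The other conditions remove difficulties that are unrelated to time scales: rare chains, nearly disconnected chains and nearly identical chains. Throughout the paper we assume
\begin{equation}
\label{eq:standing}
 n\ge5,\qquad L\ge2,\qquad 0<\alpha\le 4^{-L}/n,\qquad 0<\epsilon\le 1/(40Ln).
\end{equation}

A learner knows all these parameters, may be randomized, and observes unlabeled trails one after another. A \emph{grid learner} picks $\tau>0$ before each trail, based on the earlier trails, and sees the states at times $0,\tau,\dots,(m-1)\tau$. A \emph{free learner} observes each trail at $m$ increasing nonnegative times, each chosen based on everything seen so far. Let $\rg$ and $\rf$ be the least numbers of trails with which such learners achieve recovery error at most $\epsilon$, with probability at least $2/3$, on every admissible mixture.

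The symbols $\lesssim$, $\gtrsim$, $O$, $\Omega$ and $\Theta$ hide positive factors that depend only on $n,L,m,\alpha,\epsilon$. These factors never depend on $\kappa$ or on the observation times. The squared Hellinger distance is $H^2(P,P')=\sum_\dx(\sqrt{P(\dx)}-\sqrt{P'(\dx)})^2$.

\section{Related work}
\label{sec:rel}

\spara{Mixtures of CTMCs}
The closest work is~\cite{ST24}, from which we take the model, the error measure and the condition number. It proves no lower bounds on the number of trails. Spaeh, Sotiropoulos and Tsourakakis~\cite{SST24} fit mixtures through hitting times, and Frydman and Surya~\cite{FS18} develop EM estimation for mixtures of jump processes. We know of no earlier bounds that determine how the sample complexity of unlabeled mixtures grows with $\kappa$.

\spara{Mixtures of discrete-time chains}
Gupta, Kumar and Vassilvitskii~\cite{GKV16} and Spaeh and Tsourakakis~\cite{ST23} recover mixtures from trails of length three under rank conditions. Kausik, Tan and Tewari~\cite{KTT23} cluster trails that are longer than the mixing time. Lee et al.~\cite{LJPY25} and Miles and Webber~\cite{MW24} bound the rate of misclassified trails. A lower bound on this rate does not limit parameter recovery, which is possible even when no single trail can be classified.

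\spara{Moment matching}
For mixtures of $L$ distributions with independent draws, $2L-1$ draws per group are necessary and sufficient~\cite{Tei63,RSS14,VS19}. We borrow two ideas from this literature: matching $2L-2$ moments for lower bounds, and multiplying factors that each cancel one component for upper bounds. Heinrich and Kahn~\cite{HK18} and Wu and Yang~\cite{WY20} obtain the rate $r^{-1/(4(L-L_0)+2)}$ for estimating a mixing distribution with $L_0$ separated clusters. The case $L_0=2$ is the counterpart of our exponent $4L-6$, although our target accuracy is constant. Moment matching also gives lower bounds for Markov decision processes with latent contexts~\cite{KECM22}. The new ingredients here are a perturbation that is hidden at all spacings simultaneously, and tests built from cycles whose cost matches the resulting lower bound to leading order.

\spara{Choosing observation times}
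For a single process, De Stavola~\cite{DS86} compares sampling intervals through the Fisher information, Duffie and Glynn~\cite{DG04} study random observation times, and Barendregt, Webb and Kilpatrick~\cite{BWK23} choose the times adaptively.

\section{Proposed constructions and methods}
\label{sec:proposed}

\spara{Framework}
Without labels, information about a single chain comes from correlations within a trail. In the worst case, one trail must reveal the same parameter $2L-1$ times. A free learner can wait for the chain to return to the relevant state and then take two observations in quick succession. A grid learner must use one spacing both to wait and to look. We first turn this conflict into lower bounds, and then give upper bounds for both kinds of learners.

\subsection{Discretization}
\label{sec:lower}

Let $d=n-4$. Our base chain $K(0)$ has four fast states, $\mathcal A=\{a_+,a_-\}$ and $\mathcal B=\{b_+,b_-\}$, with exit rate $1$. It has $d$ slow states $1,\dots,d$ with exit rate $1/\kappa$. The chain moves around the cycle
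\[
 \mathcal A\longrightarrow\mathcal B\longrightarrow1\longrightarrow2\longrightarrow\cdots\longrightarrow d\longrightarrow\mathcal A,
\]
and picks a uniformly random sign whenever it enters $\mathcal A$ or $\mathcal B$. Let $u=e_{a_+}-e_{a_-}$ and $v=e_{b_+}-e_{b_-}$, where the $e_y$ are the standard basis vectors. For $\theta\in[0,1/2]$ we define two families:
\[
 \textrm{(I)}\quad K(\theta)=K(0)+\frac\theta2\,uv^\top,
 \qquad\qquad
 \textrm{(II)}\quad K(\theta)=K(0)+\frac\theta{2\kappa}\,e_du^\top .
\]
In family (I), the jump from $\mathcal A$ to $\mathcal B$ keeps its sign with probability $(1+\theta)/2$. In family (II), the jump from $d$ enters $a_+$ with probability $(1+\theta)/2$. In both, the discretized chain is exactly affine in $\theta$.

\begin{lemma}
\label{lem:affine}
Let $A(t)=e^{tK(0)}$. Then $e^{tK(\theta)}=A(t)+\theta B(t)$, where $B(t)$ does not depend on $\theta$. In family (I), $B(t)=\frac12te^{-t}uv^\top$. In family (II), $B(t)$ has at most two nonzero columns, and $|B(t)_{yz}|\le(1-e^{-t})/(2\kappa)$.
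\end{lemma}

In family (I), the parameter is therefore visible only when consecutive observations fall in $\mathcal A$ and $\mathcal B$, and such a look carries the factor $\tau e^{-\tau}$. Between two looks, the chain must cross all slow states. We show that each further look contributes a factor of at most
\begin{equation}
\label{eq:tradeoff}
 \Big(\frac m\kappa\Big)^d\,\frac{\tau^de^{-\tau}}{d!}\le\Big(\frac m\kappa\Big)^d .
\end{equation}
The right-hand side does not depend on $\tau$.

To force many looks, we match moments. For $M\in\{L-1,L\}$ and $0\le i\le 2M-1$, let
\[
 \theta_i=\frac i{4L},\qquad\lambda_i=2^{2-2M}\binom{2M-1}{i}.
\]
The weights $\lambda_i$ sum to one over even $i$, and also over odd $i$.

\begin{definition}[Hard pairs]
\label{def:pairs}
Fix one of the two families. In the \emph{plain pair}, $M=L$. Its first mixture consists of the chains $K(\theta_i)$ with weights $\lambda_i$ for even $i$, and its second mixture uses odd $i$. In the \emph{masked pair}, $M=L-1$, these weights are halved, and both mixtures give weight $1/2$ to the chain $U$ with $U_{yz}=1/(n-1)$ for $y\ne z$. Every chain starts in a uniformly random state.
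\end{definition}

The plain pair of family (I) gives a bound with no hidden constants.

\begin{theorem}
\label{thm:explicit}
Assume \eqref{eq:standing}. If $m\le\kappa$, then $\rg\ge(\kappa/m)^{(n-4)(2L-2)}$.
\end{theorem}

Already for two chains and $m\le\kappa/2$, the number of trails is exponential in $n$. The difficulty comes from the missing labels. At the spacing $\tau=\epsilon/(100\kappa)$ of~\cite{ST24}, a trail with $m\le\kappa$ stays in its initial state with probability at least $1/e$. Every chain and state thus receives a constant share of the observations in expectation, which is the coverage that their $O(\kappa^4)$ bound asks for.

The masked pair matches fewer moments. In return, the fast chain $U$ often produces the trails that are rare and informative under the other chains. The learner must then detect a small change in a large probability, which squares the cost.

\begin{theorem}
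\label{thm:lower}
Assume \eqref{eq:standing}. For every fixed $m$,
\[
 \rg\gtrsim\kappa^{(n-4)g(L)}\qquad\textrm{and}\qquad\rf\gtrsim\kappa^{f(L)} .
\]
If $m\le4L-3$, then no number of trails suffices for either learner.
\end{theorem}

\subsection{Recovery}
\label{sec:upper}

Both upper bounds use a fixed schedule and a minimum-distance estimator. The learner computes the empirical distribution of the trails and outputs an admissible mixture whose trail distribution is close to it in Hellinger distance.

\begin{lemma}
\label{lem:mindist}
Fix a schedule of $m$ times. Suppose that the trail distributions of any two admissible mixtures with recovery error above $\epsilon$ satisfy $H^2\ge\gamma$. Then $O(1/\gamma)$ trails suffice.
\end{lemma}

To bound $H^2$ from below, we construct a statistic whose mean vanishes under all but one of the $2L$ chains in the two mixtures, and we control its second moment under all of them.

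\subsubsection{Regular Grid}

We cancel each unwanted chain by comparing trails that traverse a certain cycle with trails that skip it. This cycle and the path to the next cycle together have at most $n$ steps. A step costs a factor $\kappa$, or $\kappa^2$ if some other chain is much faster at that state. A much faster chain can in turn be canceled cheaply through its holding probability. Balancing these effects gives the same function $g$ as in the lower bound.

\begin{theorem}
\label{thm:grid}
Assume \eqref{eq:standing} and fix $m\ge2Ln$. Then $\rg\lesssim\kappa^{n\,g(L)+4L}$, using the spacing $\tau=1/8$ for all trails.
\end{theorem}

\subsubsection{Two Gaps}

We now observe $2L-1$ close pairs of states, separated by long waits. Given the label, these pairs are almost independent draws from the stationary chain, and traveling between states no longer costs anything.

\begin{theorem}
\label{thm:free}
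Assume \eqref{eq:standing} and fix $m\ge4L-2$. Then $\rf\lesssim\kappa^{f(L)}$. It suffices to observe each trail at the times $iG$ and $iG+1/8$ for $1\le i\le2L-1$, for a suitable $G=O(\kappa\log(2\kappa))$.
\end{theorem}

Since $g(L)\ge L$, the bounds combine as follows.

\begin{corollary}
Assume \eqref{eq:standing} and fix $m\ge2Ln$. Then
\[
 \kappa^{(n-4)g(L)}\lesssim\rg\lesssim\kappa^{(n+4)g(L)}
 \qquad\textrm{and}\qquad
 \rf=\Theta\big(\kappa^{f(L)}\big).
\]
\end{corollary}

\section{Conclusion}

The $O(\kappa^4)$ guarantee for labeled trails has no counterpart for short unlabeled trails with an exponent independent of $n$ and $L$. A factor of order $L$ in the exponent is unavoidable under any schedule. A further factor of order $n$ is caused by equal spacing, and a second gap removes it. It remains open to find the exact grid exponent, to obtain the rate $\kappa^{f(L)}$ with an efficient algorithm, and to determine the sharp dependence on $m$ as it grows with $\kappa$.

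\appendix

\section{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
The two states of $\mathcal A$ have the same incoming and outgoing rates in $K(0)$, and so do the two states of $\mathcal B$. Hence $K(0)u=-u$, $u^\top K(0)=-u^\top$ and $v^\top K(0)=-v^\top$. We use Duhamel's formula
\[
 e^{tK(\theta)}-A(t)=\int_0^tA(s)\big(K(\theta)-K(0)\big)e^{(t-s)K(\theta)}\,ds .
\]
In family (I), $v^\top u=0$ gives $v^\top K(\theta)=-v^\top$, so the integrand equals $\frac\theta2e^{-t}uv^\top$. In family (II), $u^\top e_d=0$ gives $u^\top K(\theta)=-u^\top$, so
\[
 B(t)=\frac1{2\kappa}\Big(\int_0^te^{-(t-s)}A(s)e_d\,ds\Big)u^\top .
\]
The entries of $A(s)e_d$ lie in $[0,1]$, which proves the bound.
\end{proof}

\spara{Reduction to testing}
All mixtures in Definition~\ref{def:pairs} are admissible. Their starting probabilities are at least $4^{1-L}/n$, and their nonzero jump probabilities are at least $1/(n-1)$. In both families,
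\[
 \dist(K(\theta_i),K(\theta_j))\ge\frac{|\theta_i-\theta_j|}{2n}\ge\frac1{8Ln}\ge\alpha\qquad(i\ne j).
\]
The row of $b_+$ shows that $\dist(K(\theta),U)\ge3/(4n)$. The two mixtures of a pair therefore have recovery error at least $\frac{L-1}L\cdot\frac1{8Ln}>2\epsilon$. So a successful learner's transcripts under the two mixtures have total variation distance at least $1/3$.

Condition on the learner's random bits and on the earlier trails, and let $P,P'$ be the two laws of the next trail. We use two standard facts, in which the hypothesis must hold for every such conditioning.
\begin{enumerate}
\item[(T1)] If $\TV(P,P')\le\eta$, then $r\ge1/(3\eta)$. This follows by coupling the trails one at a time.
\item[(T2)] If $|P(\dx)-P'(\dx)|\le\eta P'(\dx)$ for all $\dx$, then $r\ge2/(9\eta^2)$. Indeed, $\mathrm{KL}(P\|P')\le\chi^2(P\|P')\le\eta^2$, and we apply the chain rule and Pinsker's inequality.
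\end{enumerate}

\spara{Expanding the likelihood}
We give a free learner an extra observation at time $0$, which can only help. Write a trail as $\dx=(x_0,x_1,\dots)$. It has at most $m$ steps, and the duration $\tau_i$ of step $i$ is a function of $x_0,\dots,x_{i-1}$. By Lemma~\ref{lem:affine}, its probability under $K(\theta)$ is
\[
 \frac1n\prod_i\big(A(\tau_i)+\theta B(\tau_i)\big)_{x_{i-1}x_i}.
\]
The coefficient of $\theta^k$ in this polynomial is at most
\[
 V_k(\dx)=\frac1n\sum_{|S|=k}\ \prod_{i\in S}\big|B(\tau_i)_{x_{i-1}x_i}\big|\prod_{i\notin S}A(\tau_i)_{x_{i-1}x_i}
\]
in absolute value, where $S$ ranges over sets of steps. The sum $\sum_i(-1)^i\lambda_i\theta_i^k$ is a multiple of a finite difference of order $2M-1$, so it vanishes for $k\le2M-2$. For every $k$, it is a difference of two averages of numbers in $[0,2^{-k}]$. Thus
\begin{equation}
\label{eq:expand}
 |P(\dx)-P'(\dx)|\le\sum_{k=2M-1}^m2^{-k}V_k(\dx).
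\end{equation}
Let $P_U$ be the law of the trail under $U$. For a masked pair, $P'\ge P_U/2$. Since $(e^{tU})_{yz}=(1-e^{-nt/(n-1)})/n$ for $y\ne z$, we have
\begin{equation}
\label{eq:U}
 (e^{tU})_{yz}\ge\frac{1-e^{-t}}n\quad(y\ne z),\qquad(e^{tU})_{yy}\ge\frac1n .
\end{equation}

\begin{lemma}
\label{lem:looks}
Consider family (I) on a grid with any spacing $\tau>0$. For $m\le\kappa$ and $k\ge1$,
\[
 \textrm{(i)}\quad\sum_\dx V_k(\dx)\le2\Big(\frac m\kappa\Big)^{d(k-1)},
 \qquad\qquad
 \textrm{(ii)}\quad V_k(\dx)\lesssim\kappa^{-d(k-1)}P_U(\dx)\ \textrm{ for all }\dx .
\]
\end{lemma}

\begin{proof}
(i) Let $X_t$ follow $K(0)$. Under any initial law, the forward equation gives
\begin{equation}
\label{eq:forward}
 \Pr[X_t\in\mathcal A]=e^{-t}\Pr[X_0\in\mathcal A]+\frac1\kappa\int_0^te^{-(t-s)}\Pr[X_s=d]\,ds .
\end{equation}
Call this probability $\beta_0(t)$ for the uniform start, and $\beta(t)$ for a start in $\mathcal B$. Then $\beta_0(t)\le e^{-t}+1/\kappa$. To reach state $d$ from $\mathcal B$ by time $s$, the chain must complete $d-1$ holding times of rate $1/\kappa$. This has probability at most $(s/\kappa)^{d-1}/(d-1)!$. So \eqref{eq:forward} gives $\beta(t)\le\kappa^{-d}t^{d-1}/(d-1)!$.

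The entry $|B(\tau)_{yz}|$ equals $\tau e^{-\tau}/2$ on $\mathcal A\times\mathcal B$ and is zero elsewhere. We sum over $\dx$, and over the numbers of steps before the first element of $S$ and between consecutive elements. This gives
\[
 \sum_\dx V_k(\dx)\le\Big(\tau e^{-\tau}\sum_{i=0}^{m-1}\beta_0(i\tau)\Big)\Big(\tau e^{-\tau}\sum_{i=0}^{m-1}\beta(i\tau)\Big)^{k-1}.
\]
The first factor is at most $\tau/(e^\tau-1)+m/\kappa\le2$. Since $\sum_{i=0}^{m-1}i^{d-1}\le m^d/d$, with $0^0=1$, the expression in the second pair of parentheses is at most \eqref{eq:tradeoff}.

(ii) If $\tau\ge1$, then $P_U(\dx)\gtrsim1$ by \eqref{eq:U}, and (i) suffices. Let $\tau<1$. Let $D(y,z)$ be the least number of jumps out of slow states that $K(0)$ needs to get from $y$ to $z$. This function satisfies the triangle inequality, and it equals $d$ on $\mathcal B\times\mathcal A$. For $y\ne z$, both $\tau$ and $(\tau/\kappa)^{D(y,z)}$ are upper bounds on $A(\tau)_{yz}$. Therefore $A(\tau)_{yz}\le\tau\kappa^{-D(y,z)}$. Also, $|B(\tau)_{yz}|\le\tau$.

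Let $N$ be the number of steps at which $\dx$ changes state. In a nonzero term of $V_k(\dx)$, the trail moves from $\mathcal B$ to $\mathcal A$ between any two consecutive elements of $S$. The term is thus at most $\tau^N\kappa^{-d(k-1)}$. There are at most $2^m$ terms, and $P_U(\dx)\gtrsim\tau^N$ by \eqref{eq:U}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Take the plain pair of family (I). By \eqref{eq:expand} and Lemma~\ref{lem:looks}(i), for every $\tau$,
\[
 \TV(P,P')\le\sum_{k\ge2L-1}2^{-k}\Big(\frac m\kappa\Big)^{d(k-1)}\le\frac14\Big(\frac m\kappa\Big)^{d(2L-2)} .
\]
The claim follows from (T1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
At least one trail is always needed, so for the two bounds we may assume $\kappa\ge m$.

\emph{Grid learners.} Theorem~\ref{thm:explicit} gives $\rg\gtrsim\kappa^{d(2L-2)}$. For the masked pair of family (I), the sum in \eqref{eq:expand} starts at $k=2L-3$. Lemma~\ref{lem:looks}(ii) yields $|P-P'|\lesssim\kappa^{-d(2L-4)}P'$. By (T2), $\rg\gtrsim\kappa^{d(4L-8)}$.

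\emph{Free learners.} We use family (II). The rows of $A(t)$ sum to one, and those of $|B(t)|$ sum to at most $1/\kappa$. We sum over the states of $\dx$ from last to first, which is valid for adaptive times, and obtain $\sum_\dx V_k(\dx)\le\binom mk\kappa^{-k}$. For the plain pair, (T1) then gives $\rf\gtrsim\kappa^{2L-1}$.

Next, $A(t)_{yz}\le1-e^{-t}$ for $y\ne z$. By \eqref{eq:U} and Lemma~\ref{lem:affine}, we have $A(t)\le ne^{tU}$ and $|B(t)|\le(n/\kappa)e^{tU}$ entrywise for all $t\ge0$. Hence $V_k\lesssim\kappa^{-k}P_U$. For the masked pair this gives $|P-P'|\lesssim\kappa^{-(2L-3)}P'$, and (T2) yields $\rf\gtrsim\kappa^{4L-6}$.

\emph{Short trails.} Let $m\le4L-3$ and take the plain pair of family (I), now without the extra observation. Since $\mathbf 1^\top u=0$, the law of the first observation does not depend on $\theta$, whenever it is made. Among the remaining $m-1$ steps, only those from $\mathcal A$ to $\mathcal B$ involve $\theta$, and no two of them are adjacent. The likelihood thus has degree at most $\lfloor m/2\rfloor\le2L-2$ in $\theta$, and $P=P'$.
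\end{proof}

\section{Proofs from Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:mindist}]
Let $P$ be the true trail distribution and $\hat P$ the empirical one. Then
\[
 \E H^2(\hat P,P)\le\sum_{\dx:P(\dx)>0}\frac{\E(\hat P(\dx)-P(\dx))^2}{P(\dx)}\le\frac{n^m}r .
\]
For $r\ge12n^m/\gamma$, Markov's inequality gives $H^2(\hat P,P)<\gamma/4$ with probability at least $2/3$. Output any admissible mixture whose distribution $P'$ satisfies $H^2(\hat P,P')<\gamma/4$. On the good event such a mixture exists, and the triangle inequality gives $H^2(P,P')<\gamma$. Its recovery error is therefore at most $\epsilon$.
\end{proof}

\spara{Setup}
Fix admissible mixtures $\K,\K'$ with recovery error above $\epsilon$, and let $\delta=\min\{\epsilon,\alpha/3\}$. Suppose that every chain of $\K$ were within distance $\delta$ of a chain of $\K'$. By condition (d) this assignment would be a bijection, and the recovery error would be at most $\epsilon$. We can therefore number the chains of both mixtures as $K^1,\dots,K^{2L}$ so that
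\[
 \dist(K^1,K^j)\ge\delta\qquad\textrm{for all }j\ne1 .
\]
From now on $\tau=1/8$ and $T^j=e^{\tau K^j}$. All entries of $T^j$ are positive, by irreducibility. We write $q^j_y$ for the exit rates and $q_y=q^1_y$. Strong steps refer to chain $1$ unless we say otherwise. Considering the events of at least one jump and of exactly one jump gives, for $y\ne z$,
\begin{equation}
\label{eq:basic}
 \tau e^{-\tau}K^j_{yz}\le T^j_{yz}\le\tau q^j_y,
 \qquad
 \tau e^{-\tau}q^j_y\le1-T^j_{yy}\le\tau q^j_y .
\end{equation}
We use two facts about the Hellinger distance. By Cauchy--Schwarz, every function $\Psi$ and every event $E$ satisfy
\begin{gather}
 (\E_P\Psi-\E_{P'}\Psi)^2\le2H^2(P,P')\,\big(\E_P\Psi^2+\E_{P'}\Psi^2\big),\label{eq:cs}\\
 P'(E)\le P(E)/4\quad\Longrightarrow\quad H^2(P,P')\ge P(E)/4 .\label{eq:event}
\end{gather}

\begin{lemma}
\label{lem:row}
For each $j\ne1$ there are states $y\ne z$ with $|T^1_{yz}-T^j_{yz}|\gtrsim q_y$.
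\end{lemma}

\begin{proof}
Suppose that $|T^1_{yz}-T^j_{yz}|\le\eta q_y$ for all $y\ne z$. Let $X=T^1-I$ and $X'=T^j-I$, and let $\|\cdot\|$ be the largest $\ell_1$-norm of a row. Then $\|X_y\|_1\le q_y/4$, $\|X'\|\le1/4$ and $\|X_y-X'_y\|_1\le2n\eta q_y$.

Since $\|\tau K^1\|\le1/4<\log2$, the logarithm series gives $\tau K^1=X\Lambda(X)$, where $\Lambda(X)=\sum_{k\ge0}(-X)^k/(k+1)$. The same holds for $K^j$ and $X'$. On the ball of radius $1/4$, both the norm and the Lipschitz constant of $\Lambda$ are at most $4/3$. From
\[
 \tau(K^1_y-K^j_y)=(X_y-X'_y)\Lambda(X')+X_y\big(\Lambda(X)-\Lambda(X')\big)
\]
we get $\|K^1_y-K^j_y\|_1\le27n\eta q_y$.

We now couple the two jumps out of $y$. For each $z\ne y$, both chains share an exponential clock of rate $\min\{K^1_{yz},K^j_{yz}\}$, and the chain with the larger rate has a private clock for the difference. The jumps agree unless a private clock rings first. Hence $\TV(K^1_y,K^j_y)\le\|K^1_y-K^j_y\|_1/q_y\le27n\eta$ for every $y$. This forces $\eta\ge\delta/(27n)$.
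\end{proof}

\subsection{Regular Grid}

A \emph{walk} is any sequence of states $W=(x_0,\dots,x_k)$ with $k\ge0$. Let
\[
 w_j(W)=\prod_{i<k}T^j_{x_ix_{i+1}},\qquad\bar w(W)=\max_jw_j(W),\qquad Q(W)=\prod_{i<k}q_{x_i}.
\]
A \emph{cycle} is a walk with $k\ge1$ and $x_k=x_0$ that has no other repetition. Loops $(y,y)$ count as cycles. Cycle products determine an irreducible matrix up to diagonal similarity~\cite{FP69}. We need a quantitative version that loses no power of $\kappa$.

\begin{lemma}
\label{lem:cycle}
For each $j\ne1$ there is a cycle $C_j$ with $|w_1(C_j)-w_j(C_j)|\gtrsim Q(C_j)$.
\end{lemma}

\begin{proof}
Suppose that $|w_1(C)-w_j(C)|\le\eta Q(C)$ for all cycles, where $\eta$ is a sufficiently small constant. Let $\rho(W)=w_j(W)/w_1(W)$. By \eqref{eq:basic}, a walk of at most $3n$ strong steps has $w_1(W)\gtrsim Q(W)$. If the walk is closed, it decomposes into cycles of strong steps, and so $\rho(W)=1+O(\eta)$.

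Fix a root and a strong path from it to each state $y$, and let $h_y>0$ be the value of $\rho$ on that path. Let $W$ be a strong path from $z$ to $y$. We can go from the root to $y$ directly, or through $z$ and $W$. Closing both walks with the same strong path to the root shows that $\rho(W)=(1+O(\eta))h_y/h_z$.

The step $(y,z)$ followed by $W$ is a cycle. We apply the hypothesis to it and divide by $w_1(W)$, which gives $T^j_{yz}\rho(W)=T^1_{yz}+O(\eta q_y)$. Therefore
\begin{equation}
\label{eq:gauge}
 T^j_{yz}\,h_y/h_z=T^1_{yz}+O(\eta q_y)\qquad\textrm{for all }y,z .
\end{equation}
For $y\ne z$ this uses $T^1_{yz}\le q_y$. For $y=z$ it is the hypothesis for a loop.

Rescale $h$ so that $\max_yh_y=1$. Multiplying \eqref{eq:gauge} by $h_z$ and summing over $z$ gives $h_y=\sum_zT^1_{yz}h_z+O(\eta q_y)$. Equivalently,
\[
 \sum_{z\ne y}T^1_{yz}(1-h_z)=(1-T^1_{yy})(1-h_y)+O(\eta q_y).
\]
All terms on the left are nonnegative. By \eqref{eq:basic}, every strong step $(y,z)$ thus satisfies $1-h_z\lesssim(1-h_y)+\eta$. Following strong paths from a maximizer of $h$ shows that $h_z=1-O(\eta)$ for all $z$. Now \eqref{eq:gauge} gives $|T^1_{yz}-T^j_{yz}|\lesssim\eta q_y$ for all $y\ne z$. For small $\eta$, this contradicts Lemma~\ref{lem:row}.
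\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Let $P,P'$ be the two trail distributions on the grid. By Lemma~\ref{lem:mindist}, it suffices to show that $H^2(P,P')\gtrsim\kappa^{-n\,g(L)-4L}$.

\medskip\noindent\emph{Tests.}
A \emph{test} is a formal real combination $\Phi=\sum_Wc_WW$ of walks with a common first state. Extend each $w_j$ linearly, and say that $\Phi$ \emph{cancels} $j$ if $w_j(\Phi)=0$. Define
\[
 \|\Phi\|=\sum_W|c_W|\,\bar w(W)^{1/2},\qquad\cost_i(\Phi)=\frac{\|\Phi\|^2}{w_i(\Phi)^2}.
\]
Suppose that all walks of $\Phi$ start at $x$ and have fewer than $m$ steps, and that $\Phi$ cancels every chain except $i$. The statistic $\sum_Wc_W\mathbf 1[\textrm{the trail begins with }W]$ has second moment at most $\|\Phi\|^2$ under both mixtures, by Minkowski's inequality. Its two means differ by $s^i_x|w_i(\Phi)|$. So \eqref{eq:cs} gives
\begin{equation}
\label{eq:cost}
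 H^2(P,P')\ge\frac{\alpha^2}{4\,\cost_i(\Phi)} .
\end{equation}
We say that $\Phi$ has \emph{exponent} $e$ for chain $i$ if $\cost_i(\Phi)\lesssim\kappa^e$. By default $i=1$. If all walks of $\Phi$ end at the first state of $\Phi'$, we define the concatenation $\Phi\Phi'$ bilinearly. Then $w_j(\Phi\Phi')=w_j(\Phi)w_j(\Phi')$ and $\|\Phi\Phi'\|\le\|\Phi\|\|\Phi'\|$. Exponents therefore add, and the product cancels every chain that one of its factors cancels.

\medskip\noindent\emph{Masked states.}
Let $\bar q_z=\max_jq^j_z$. Consider the event that the trail starts in $z$ and is elsewhere at time $\tau$. By \eqref{eq:basic}, its probability under either mixture is between $\alpha\tau e^{-\tau}$ and $\tau$ times the largest exit rate of $z$ in that mixture. If the two probabilities differ by a factor of at least $4$, then $H^2\gtrsim1/\kappa$ by \eqref{eq:event}, and we are done. So we may assume that, for every $z$, \emph{each} mixture contains a chain $j$ with $q^j_z\ge\alpha\bar q_z/5$.

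Call $z$ \emph{masked} if $\alpha\bar q_z/5\ge4q_z$, and let $\mu$ be the number of masked states. For masked $z$, let
\[
 J(z)=\{j:q^j_z\ge2q_z\}.
\]
This set does not contain $1$, and it contains at least two chains with $q^j_z\ge4q_z$. Let $p(z)=2$ if $z$ is masked and $p(z)=1$ otherwise. Then $\bar q_z/q_z^2\lesssim\kappa^{p(z)}$ and $\sum_zp(z)=n+\mu$.

\medskip\noindent\emph{Building blocks.}
We use four kinds of tests. The first three follow from \eqref{eq:basic} and Lemma~\ref{lem:row}.
\begin{itemize}
\item A strong path $(x_0,\dots,x_k)$ has exponent $\sum_{i<k}p(x_i)$. A path that is strong for any chain $i$ has exponent $2(n-1)$ for that chain.
\item The \emph{holding test} $(z,z)-T^j_{zz}\cdot(z)$ cancels $j$ and has norm at most $2$. If $q^i_z$ and $q^j_z$ differ by a factor of at least $2$, then $|T^i_{zz}-T^j_{zz}|\ge\tau(2e^{-\tau}-1)/\kappa$. In that case the test has exponent $2$ for chain $i$.
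\item For $j\ne1$ and $y,z$ as in Lemma~\ref{lem:row}, the \emph{final test} $(y,z)-T^j_{yz}\cdot(y)$ cancels $j$ and has exponent $2$. Its walks end in different states, so we only use it as the last factor.
\item For $j\ne1$ and any state $x$, there is a \emph{cycle test} that cancels $j$, whose walks end at $x$ and have at most $n$ steps, and whose exponent is $\min\{2n,\,n+\mu+1\}$.
\end{itemize}
To construct the cycle test, take a shortest strong path $W$ from the set of states of $C_j$ to $x$. Only its first state $y$ lies on $C_j$. Rotate $C_j$ to start at $y$, and use
\[
 \big(C_j-w_j(C_j)\cdot(y)\big)\,W .
\]
The first factor cancels $j$ and has norm at most $2\bar w(C_j)^{1/2}$. By Lemma~\ref{lem:cycle} and \eqref{eq:basic}, its exponent is $2$ if $C_j$ is a loop, and otherwise the sum of $p$ over the states of $C_j$. The cycle and the path together have at most $n$ steps, and each step contributes at most $2$. This gives the bound $2n$. If $W$ has no steps, the exponent is at most $n+\mu$. Otherwise, the state $x$ contributes nothing, $y$ contributes at most $p(y)+2$, and any other state $z$ contributes at most $p(z)$. The total is at most $n+\mu+1$.

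The end state of a cycle test is arbitrary. We can thus prepend cycle tests to any test, one at a time, to cancel any further chains other than $1$.

\medskip\noindent\emph{Assembly.}
We must cancel $2L-1$ chains. There are five cases, and in the last three we assume $|J(z)|=2$ for every masked $z$.
\begin{enumerate}
\item \emph{No state is masked.} Use one final test and prepend $2L-2$ cycle tests. The exponent is $2+(2L-2)(n+1)=(2L-2)n+2L$.

\item \emph{Some masked $z$ has $|J(z)|\ge3$.} Cancel three chains by holding tests at $z$, and prepend $2L-4$ cycle tests. The exponent is $(4L-8)n+6$.

\item \emph{Two sets $J(z)$ and $J(z')$ are disjoint.} Then $L\ge3$. Use two holding tests at $z$, a strong path to $z'$, and two holding tests at $z'$. Prepend $2L-5$ cycle tests. The exponent is $8+2(n-1)+2n(2L-5)=(4L-8)n+6$.

\item \emph{Two sets $J(z)=\{k,k'\}$ and $J(z')$ intersect exactly in $k$.} Here we keep chain $k$ in place of chain $1$. We have $q^k_z\ge4q_z$, while $q^j_z<2q_z$ for $j\notin J(z)$, and the same holds at $z'$. Cancel the $2L-2$ chains outside $J(z)$ by holding tests at $z$. Follow a path to $z'$ that is strong for chain $k$, and cancel $k'$ by a holding test there. The exponent for chain $k$ is $2(2L-1)+2(n-1)=2n+4L-4$.

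\item \emph{Some state is masked, and all sets $J(z)$ equal $\{k,k'\}$.} Cancel the $2L-3$ chains outside $\{1,k,k'\}$ by one final test and $2L-4$ cycle tests. Prepend a shortest strong path from the set of masked states to the first state of this test. Only the first state $z$ of the path is masked, so the path has exponent $n-\mu+1$. Finally, prepend holding tests at $z$ for $k$ and $k'$. The exponent is
\[
 (2L-4)(n+\mu)+(n-\mu)+2L+3 .
\]
This is affine in $\mu\in[0,n]$, so it is at most $n\max\{2L-3,\,4L-8\}+2L+3$.
\end{enumerate}
In every case the exponent is at most $n\,g(L)+4L$, and all walks have fewer than $2Ln\le m$ steps. The theorem follows from \eqref{eq:cost}.
\end{proof}

\subsection{Two Gaps}

Let $\pi^j$ be the stationary distribution of $K^j$. For a pair of states $\omega=(y,z)$, define
\[
 F^j(\omega)=\pi^j_yT^j_{yz},\qquad\bar F(\omega)=\sum_{j=1}^{2L}F^j(\omega),\qquad\phi(\omega)=\max\{F^1(\omega),1/\kappa\}.
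\]

\begin{lemma}
\label{lem:pair}
For each $j\ne1$ there is a pair $\omega$ with $|F^1(\omega)-F^j(\omega)|\gtrsim\phi(\omega)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the stationary distribution of the jump chain of $K^1$. A strong step $(y,z)$ has $\nu_z\ge\alpha\nu_y$, so all entries of $\nu$ are at least $\alpha^{n-1}/n$. Hence, for every $y$,
\begin{equation}
\label{eq:flow}
 \pi^1_y\ge\pi^1_yq_y=\frac{\nu_y}{\sum_z\nu_z/q_z}\gtrsim\frac1\kappa .
\end{equation}
By Lemma~\ref{lem:row}, there are $y\ne z$ with $|T^1_{yz}-T^j_{yz}|\ge cq_y$, for a constant $0<c\le1$. If $|\pi^1_y-\pi^j_y|\le c\pi^1_y/2$, then
\[
 |F^1(y,z)-F^j(y,z)|\ge\pi^j_y|T^1_{yz}-T^j_{yz}|-|\pi^1_y-\pi^j_y|\,T^1_{yz}\ge\Big(\frac c2-\frac c{16}\Big)\pi^1_yq_y\gtrsim\phi(y,z).
\]
Otherwise, we use $\sum_{z'}(F^1-F^j)(y,z')=\pi^1_y-\pi^j_y$. Some $z'$ then satisfies $|(F^1-F^j)(y,z')|\ge c\pi^1_y/(2n)\gtrsim\phi(y,z')$. In both cases the last step uses \eqref{eq:flow}.
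\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We first consider an idealized trail that, given its label $j$, consists of $2L-1$ independent pairs $\omega_2,\dots,\omega_{2L}$ with law $F^j$. Let $P,P'$ be its laws under the two mixtures. We claim that $H^2(P,P')\gtrsim\kappa^{-f(L)}$.

\medskip\noindent\emph{A product statistic.}
Write $\E_k$ for the expectation under $F^k$. For $j\ne1$, let
\[
 \xi_j=\frac{F^1-F^j}{\bar F},\qquad
 \psi_j=\xi_j-\E_j\xi_j,\qquad
 \Delta_j=\sum_\omega\frac{(F^1(\omega)-F^j(\omega))^2}{\bar F(\omega)} .
\]
Then $\E_j\psi_j=0$ and $\E_1\psi_j=\Delta_j$. Since $F^k\le\bar F$, we have $\E_k\xi_j^2\le\Delta_j$ for every $k$, and so $\E_k\psi_j^2\le4\Delta_j$. The statistic $\prod_{j\ne1}\psi_j(\omega_j)$ has mean zero under every chain except chain $1$, where its mean is $\prod_{j\ne1}\Delta_j$. Its second moment under every chain is at most $4^{2L-1}\prod_{j\ne1}\Delta_j$. By \eqref{eq:cs},
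\begin{equation}
\label{eq:product}
 H^2(P,P')\gtrsim\prod_{j\ne1}\Delta_j .
\end{equation}

\medskip\noindent\emph{Bounding the product.}
Let $R=\max_\omega\bar F(\omega)/\phi(\omega)\le2L\kappa$, and let $\omega^*$ attain the maximum. By Lemma~\ref{lem:pair}, every $j\ne1$ satisfies
\begin{equation}
\label{eq:delta}
 \Delta_j\gtrsim\frac1{\kappa R}.
\end{equation}
Let $c=\alpha/8$. If $R\le2/c$, then \eqref{eq:product} and \eqref{eq:delta} give $H^2\gtrsim\kappa^{-(2L-1)}$, as required.

Suppose that $R>2/c$, and note that $\bar F(\omega^*)\ge R/\kappa$. Every chain has weight at least $\alpha$. So the event $\omega_2=\omega^*$ has probability at least $\alpha\bar F(\omega^*)/2$ under one of the mixtures. If its two probabilities differ by a factor of at least $4$, then $H^2\gtrsim1/\kappa$ by \eqref{eq:event}. Otherwise, each mixture contains a chain $k$ with
\[
 F^k(\omega^*)\ge c\bar F(\omega^*)>2F^1(\omega^*).
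\]
Neither of these two chains is chain $1$, and both have $\Delta_k\gtrsim\bar F(\omega^*)\ge R/\kappa$. Using \eqref{eq:delta} for the remaining $2L-3$ chains, we get
\[
 H^2(P,P')\gtrsim\Big(\frac R\kappa\Big)^2\Big(\frac1{\kappa R}\Big)^{2L-3}=\kappa^{-(2L-1)}R^{5-2L}.
\]
For $L=2$ this is at least $\kappa^{-3}$. For $L\ge3$ it is $\gtrsim\kappa^{-(4L-6)}$, because $R\le2L\kappa$. This proves the claim.

\medskip\noindent\emph{The actual schedule.}
Fix a chain and let $y^*$ be its slowest state, with exit rate $q^*\ge1/\kappa$. From any state, the chain can follow a strong path to $y^*$ with all holding times at most $1/q^*$, and then stay in $y^*$ for time $n/q^*$. It is therefore in $y^*$ at time $n/q^*$ with probability at least $c'=(\alpha/2)^ne^{-n}$. By Doeblin's coupling, its total variation distance from stationarity at time $t$ is at most $(1-c')^{\lfloor t/(n\kappa)\rfloor}$, from every starting state.

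We apply this bound before each of the $2L-1$ pairs. The actual and the idealized trail then differ by at most $2L(1-c')^{\lfloor(G-\tau)/(n\kappa)\rfloor}$ in total variation. Let $\gamma\gtrsim\kappa^{-f(L)}$ be the lower bound on $H^2$ from the claim, and let $G=C\kappa\log(2\kappa)$ for a large constant $C$. Since $H^2\le2\,\TV$, each actual law is within Hellinger distance $\sqrt\gamma/4$ of its idealized law. The two actual laws thus satisfy $H^2\ge\gamma/4$, and Lemma~\ref{lem:mindist} completes the proof.
\end{proof}

\end{document}
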